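# The Price of Evaluating Gradients at Other Servers' Estimates in Parameter-Server Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the straggler-robust algorithm SRDO of Atallah, Rahnavard and Enyioha, a worker may take an estimate from one server and return its gradient to another. We determine what this freedom costs on every server network. Under arbitrary routing, the largest stable step size is set, within a factor of 20, by the mixing time of the network rather than its spectral gap. Under random routing we find the mean-square threshold exactly, in terms of effective resistance. We then ask whether a better method avoids the cost. Under arbitrary routing, the best time-invariant linear method needs $\Theta(\Delta\sqrt Q)$ rounds per digit of accuracy, where $\Delta$ is the diameter and $Q$ the condition number, even though every gradient is that of the whole objective. Time-varying methods that amplify noise by at most $M$ save only a factor of order $\log M$, and this is tight. Under random routing, the optimal accelerated rate for large $Q$ is set by the volume growth of the network, with critical dimension three.

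## I. Introduction

Large convex programs are often solved by workers that compute gradients for servers that hold the estimates. Gradient coding, introduced by Tandon et al. [2], lets a server recover the full gradient while some of its workers straggle. Atallah, Rahnavard and Enyioha [1] brought this technique to a network of servers that average their estimates with their neighbors.

Their algorithm, SRDO, has an unusual feature: the connections used to push estimates need not be those used to pull gradients. A server may therefore step along a gradient computed at another server's estimate. We call this *cross-evaluation*. It removes the stabilizing effect of convexity. If two servers minimize $x^2/2$ from the points $1$ and $-1$ and receive each other's gradients, both move away from the minimizer, and only averaging can bring them back. How much does this cost on a given network, and can another method avoid the cost?

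Most analyses of decentralized optimization evaluate each gradient at the node that uses it. In that setting, Vogels et al. [3] showed that when all nodes sample the same objective, good step sizes need not shrink with the spectral gap. Scaman et al. [4] proved a lower bound of order $\Delta\sqrt Q$ by splitting the objective between distant nodes, an argument that gives no dependence on $\Delta$ when the objective is shared. Closest to our setting, El-Mhamdi et al. [5] allow gradients computed at different server models. They bound the resulting drift from above and control it by periodic global exchanges. We know of no earlier sharp threshold or lower bound for cross-evaluation.

We give matching upper and lower bounds on every network, for arbitrary and for random routing. Section IV treats SRDO itself. Section V treats linear methods with any amount of memory. It shows that cross-evaluation alone brings back the barrier $\Delta\sqrt Q$, already for one-dimensional quadratics.

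Two of our tools come from earlier work. The variance calculation for random routing is of the kind used in [3] and for noisy consensus in [6], [7]. The reduction of a convergence rate to a function with positive real part is the gain-margin method of Khargonekar and Tannenbaum [8], applied to optimization in [9]–[11]. Our addition is a second feedback loop, created by the routing, which a method cannot tell from the usual one until a message has crossed half the network.

## II. Problem Setup and Background

The servers are indexed by $V=\{1,\dots,n\}$, with $n\ge2$. They minimize a finite sum $f=\sum_\lambda f_\lambda$ over $\mathbb R^N$. For a list of estimates $v=(v_1,\dots,v_n)$ with mean $\bar v$, put
$$D(v)=\max_{i,j}\|v_i-v_j\|,\qquad \operatorname{Var}(v)=\frac1n\sum_i\|v_i-\bar v\|^2 .$$
Matrices of size $n\times n$ act on the server index. We write $J=\frac1n\mathbf 1\mathbf 1^{\mathsf T}$ and $\Pi=I-J$. Separating positive and negative coefficients shows that
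$$\Big\|\sum_q c_qv_q\Big\|\le\tfrac12\|c\|_1D(v)\qquad\text{whenever }\sum_qc_q=0. \tag{1}$$

### A. Gradient Coding Scheme

A *replica* is a group of workers that together hold $f$. Its worker $w$ evaluates $\sum_\lambda B_{w\lambda}\nabla f_\lambda$. For each allowed set of stragglers there is a decoding row $a$ that vanishes on the set and satisfies $\sum_wa_wB_{w\lambda}=1$ for all $\lambda$ [2]. The code enters our results through
$$\kappa_1=\max_{a,\lambda}\sum_w|a_wB_{w\lambda}|,\qquad \kappa_2=\max_{a,\lambda}\Big(\sum_w a_w^2B_{w\lambda}^2\Big)^{1/2}.$$
A replica consisting of one uncoded worker has $\kappa_1=\kappa_2=1$.

## III. Main Algorithm: SRDO with Cross-Evaluation

**Initialization:** Each server $i$ starts from an arbitrary $v_i(0)$.

**Push step:** In round $k$, each server is served by its own replica. Worker $w$ of the replica serving $i$ receives the estimate of some server $q(i,w,k)$.

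**Pull step:** Server $i$ decodes with the row $a$ selected by its stragglers and obtains
$$g_i(k)=\sum_\lambda\sum_wa_wB_{w\lambda}\nabla f_\lambda\big(v_{q(i,w,k)}(k)\big).$$

**Consensus step:** With step size $\alpha>0$ and weight matrix $W$,
$$v(k+1)=W\big(v(k)-\alpha g(k)\big). \tag{2}$$

**Remark 1.** This is SRDO with one partition, a fixed network, a constant step size, no delays, and no more stragglers than the code allows. Cross-evaluation is then the only difficulty left. Without it, a server could ignore the network and use any $\alpha<2/L$, where $L$ is the smoothness constant.

### A. Routing Scenarios

A *routing* specifies the indices $q(i,w,k)$ and the decoding rows.

1. **Scenario 1; arbitrary routing.** All these choices are arbitrary, as in [1].
2. **Scenario 2; random routing.** The decoding rows of each round are chosen arbitrarily, given the past. The indices $q(i,w,k)$ are then drawn independently and uniformly from $V$.

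### B. Assumptions on the Functions and the Weights

**Assumption 1.** Each $f_\lambda$ is convex with an $L_\lambda$-Lipschitz gradient, $\sum_\lambda L_\lambda\le L$, and $f$ has a minimizer.

**Assumption 2.** $W$ is doubly stochastic and $W^t\to J$. It need not be symmetric.

**Remark 2.** In [1] the rows of $W$ sum to a constant $c<1$. This pulls the estimates toward the origin. For one server and $f=(x-1)^2/2$, the recursion $v\leftarrow c\,((1-\alpha_k)v+\alpha_k)$ tends to $0$ when $\alpha_k\to0$. The convergence theorem of [1] therefore fails as stated, and we use none of the results of that paper.

Our instability results use the *extremal instance* for $\kappa_1$ or $\kappa_2$. Take a pair $(a,\lambda)$ attaining the maximum. Let $N=1$ and $f_\lambda=Lx^2/2$, let the other components vanish, and always decode with $a$.

## IV. Convergence Analysis for SRDO

Define
$$\delta(t)=\tfrac12\max_{i,j}\sum_l\big|[W^t]_{il}-[W^t]_{jl}\big|,\qquad T=\sum_{t\ge1}\delta(t),\qquad R=\frac1n\sum_{t\ge1}\|W^t-J\|_F^2 .$$
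The number $\delta(t)$ is the operator norm of $W^t$ on $\mathbb R^n/\mathbb R\mathbf 1$ with the norm $D$. It is thus nonincreasing and submultiplicative, and $1+T$ is within absolute constants of the total-variation mixing time [12].

For symmetric $W$ we have $R=\frac1n\sum_\chi\chi^2/(1-\chi^2)$, summed over the eigenvalues $\chi\neq1$. Up to an additive term of at most one, this is half the mean effective resistance of the network with conductances $W^2$.

**Lemma 1.** *For every routing, $D(g(k))\le\kappa_1LD(v(k))$. If $\alpha L<2$ and $\sum_kD(v(k))<\infty$, then all estimates converge to one minimizer. In that case every minimizer $x^\ast$ satisfies*
$$\sup_k\|\bar v(k)-x^\ast\|\le\|\bar v(0)-x^\ast\|+\alpha\kappa_1L\sum_kD(v(k)).$$

*Proof.* See Appendix A. ∎

### A. Convergence Results in Scenario 1

Put $\beta=\alpha L\kappa_1$. A *relaxed step* takes $x\in\mathbb R^n$ to $W(x+\beta y)$, for any $y$ with $D(y)\le D(x)$.

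**Lemma 2.** *Suppose a sequence of relaxed steps has $\limsup_kD(x(k))^{1/k}>1$. Then the extremal instance for $\kappa_1$ has a starting point and a routing for which $D(v(k))$ is unbounded.*

*Proof.* See Appendix B. ∎

A routing can push only as hard as the present disagreement allows. The difficulty is to create new disagreement without cancelling the old along the way.

**Proposition 1.** *The hypothesis of Lemma 2 holds if $\beta m\,\delta(2m-1)>2$ for some integer $m\ge1$.*

*Proof.* Consider the seminorm $\|x\|_\circ=D(W^{m-1}x)$. Choose $u$ with $D(u)=1$ and $D(W^{2m-1}u)=\delta(2m-1)$.

Fix $x$. The function $c\mapsto\|x+cu\|_\circ$ is convex. After replacing $u$ by $-u$ if necessary, it is at least $\|x\|_\circ$ for all $c\ge0$. Set
$$x_s=W^s\big(x+s\beta\|x\|_\circ u\big),\qquad 0\le s\le m .$$
Then $x_{s+1}=W(x_s+\beta y_s)$ with $y_s=\|x\|_\circ W^su$. For $s\le m-1$,
$$D(y_s)\le\|x\|_\circ\le\big\|x+s\beta\|x\|_\circ u\big\|_\circ\le D(x_s),$$
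so these are relaxed steps. By the triangle inequality,
$$\|x_m\|_\circ\ge\big(\beta m\,\delta(2m-1)-1\big)\|x\|_\circ .$$
The factor exceeds one. Start from $x=u$, which has $\|u\|_\circ>0$, and repeat. ∎

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

*(a) If $\alpha L<2$ and $\alpha L\kappa_1T<1$, then for every routing all estimates converge to one minimizer.*

*(b) If $\alpha L\kappa_1T>20$, then the extremal instance for $\kappa_1$ has a routing for which $D(v(k))$ is unbounded, from starting points arbitrarily close to the minimizer.*

*Proof.* (a) Write $D_k=D(v(k))$. Unrolling (2) and using (1) and Lemma 1 gives
$$D_k\le\delta(k)D_0+\beta\sum_{t=1}^k\delta(t)D_{k-t}.$$
Summing over $k\le K$ yields $(1-\beta T)\sum_{k\le K}D_k\le(1+T)D_0$. Lemma 1 now applies.

(b) Let $t_0\ge0$ be the largest $t$ with $\delta(t)\ge\frac12$. Submultiplicativity gives $T\le2\sum_{t=1}^{t_0+1}\delta(t)$. If $t_0=0$, then $T\le2\delta(1)$, and we take $m=1$. Otherwise take $m=\lceil t_0/2\rceil$, so that
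$$T\le2t_0+1\le5m\le10\,m\,\delta(2m-1).$$
In both cases Proposition 1 and Lemma 2 apply. The instance is linear, so the starting point can be scaled down freely. ∎

Gradient descent itself fails on $Lx^2/2$ when $\alpha L\ge2$. The critical value of $\alpha L$ thus lies between $\min\{2,1/(\kappa_1T)\}$ and $\min\{2,20/(\kappa_1T)\}$.

### B. Convergence Results in Scenario 2

**Lemma 3.** *In Scenario 2, suppose $v(k)=u(k)-\sum_{t=1}^kK_tg(k-t)$, where $u(k)$ and $K_t$ are deterministic and $\Pi K_t\mathbf 1=0$. Then $s_k=\mathbb E\operatorname{Var}(v(k))$ satisfies*
$$s_k\le\operatorname{Var}(u(k))+\kappa_2^2L^2\sum_{t=1}^k\tfrac1n\|\Pi K_t\|_F^2\,s_{k-t},$$
*with equality in the extremal instance for $\kappa_2$.*

*Proof.* See Appendix C. ∎

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let the routing be random.*

*(a) If $\alpha L<2$ and $\alpha L\kappa_2\sqrt R<1$, then all estimates converge to one random minimizer, almost surely and in mean square.*

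*(b) If $\alpha L\kappa_2\sqrt R>1$, then $\mathbb E\operatorname{Var}(v(k))$ is unbounded in the extremal instance for $\kappa_2$, whenever $D(v(0))>0$.*

*Hence the critical value of $\alpha L$ for mean-square convergence is exactly $\min\{2,1/(\kappa_2\sqrt R)\}$.*

*Proof.* Apply Lemma 3 with $K_t=\alpha W^t$ and $u(k)=W^kv(0)$. Write $r_t=(\alpha L\kappa_2)^2\|W^t-J\|_F^2/n$. Both $r_t$ and $\operatorname{Var}(u(t))$ decay geometrically.

(a) Choose $\theta>1$ with $\sum_t\theta^tr_t<1$ and $\sum_k\theta^k\operatorname{Var}(u(k))<\infty$. Summing the inequality with weights $\theta^k$ gives $\sum_k\theta^ks_k<\infty$. Since $D(v)^2\le2n\operatorname{Var}(v)$, the random variable $\sum_kD(v(k))$ is square integrable. Lemma 1 gives almost sure convergence, and its bound allows dominated convergence.

(b) Choose $\theta\in(0,1)$ with $\sum_t\theta^tr_t\ge1$. If $s_k$ were bounded, then $\Sigma=\sum_k\theta^ks_k$ would be finite. Equality in Lemma 3 would give $\Sigma\ge s_0+\Sigma$, although $s_0>0$. ∎

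## V. Convergence Rate

We now ask whether momentum, tracking, local steps or better averaging can remove these losses. Let $f$ be $\mu$-strongly convex, and normalize $L=1$, so that $Q=1/\mu$. The servers form a connected undirected graph of diameter $\Delta$. Each replica is one uncoded worker, so $g_i(k)=\nabla f(v_{q(i,k)}(k))$.

A *linear method* pushes the estimates
$$v(k)=-\sum_{j<k}K_{k,j}\big(g(j)+e(j)\big),$$
where $e(j)$ is an error in the received gradients. The real matrices $K_{k,j}$ may depend on the graph and on $Q$, subject to two requirements.

- **Locality:** $[K_{k,j}]_{il}=0$ if $\operatorname{dist}(i,l)>k-j$.
- **Unanimity:** $K_{k,j}\mathbf 1=b_{k,j}\mathbf 1$ for a scalar $b_{k,j}$. Thus if all servers receive the same gradients, they push the same estimates.

The method is *time-invariant* if $K_{k,j}=K_{k-j}$. We then write $b_{k,j}=b_{k-j}$ and $b(z)=\sum_{t\ge1}b_tz^t$. SRDO is the case $K_t=\alpha W^t$.

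A method has *time constant* $\tau$ if there is a $C$ such that
$$\|v_i(k)-x^\ast\|\le Ce^{-k/\tau}\big(\|x^\ast\|+\max_l\|e_l(0)\|\big)$$
for all $N$, all $f$, all routings, and all errors confined to round $0$. In Scenario 2 the left side is a root mean square. The single error excludes methods that work only while the servers remain exactly equal.

When $e=0$ and $f=\frac h2(x+1)^2$ with $h\in[\mu,1]$, all servers agree under every routing. Their common value of $v_i(k)+1$ is the $k$th entry of
$$y(h)=(I+h\mathsf b)^{-1}\mathbf 1, \tag{3}$$
where $\mathsf b=(b_{k,j})$ is strictly lower triangular.

Our constructions use a standard bound for Nesterov's method with errors; compare [13], [14]. In particular, it gives time constant $2\sqrt Q$ on every graph when there is no cross-evaluation.

**Lemma 4.** *Let $\ell\ge1$, and put*
$$\sigma=\frac{\sqrt{\ell Q}-1}{\sqrt{\ell Q}+1},\qquad \nu_t=\frac{1+\sigma+\dots+\sigma^t}{\ell},\qquad \theta=\Big(1-\frac1{\sqrt{\ell Q}}\Big)^{1/2}.$$
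*If $y_k=-\sum_{t=1}^k\nu_t\big(\nabla f(y_{k-t})+\epsilon_{k-t}\big)$, then*
$$\|y_k-x^\ast\|\le\sqrt{2\ell Q}\,\Big(\theta^k\|x^\ast\|+\sum_{j<k}\theta^{k-1-j}\|\epsilon_j\|\Big).$$

*Proof.* See Appendix D. ∎

Call a function on a disc centered at $0$ *positive* if it is analytic, has positive real part, and is real on the real axis. The next lemma is a form of the gain-margin argument of [8], [9].

**Lemma 5.** *(a) Let $c$ be a real formal power series with $c(0)=0$, and let $h_0<1$. If $1/(1+hc)$ converges in a fixed disc for all $h\in[h_0,1]$, then $(1+h_0c)/(1+c)$ is the square of a positive function there.*

*(b) Let a time-invariant method have time constant $\tau$ in either scenario. Then $(1+\mu b)/(1+b)=p^2$, where $p$ is positive on $|z|<e^{1/\tau}$, and*
$$p(1)=Q^{-1/2},\qquad \sqrt Q\,p(e^{-x})\le1+\tau x\quad(x\ge0),\qquad \sqrt Q\le1+2\tau .$$

*Proof.* See Appendix E. ∎

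### A. Time-Invariant Methods in Scenario 1

**Theorem 3.** *Let $Q\ge9$. On every graph, a time-invariant linear method with time constant $\tau$ under arbitrary routing satisfies*
$$\tau\ge\frac{\Delta(\sqrt Q-2)}{12}\ge\frac{\Delta\sqrt Q}{36}.$$
*Some such method has time constant $2\Delta\sqrt Q$.*

*Proof.* **Lower bound.** Choose servers $i_0,i_1$ at distance $\Delta$. Let $U$ be the set of servers at least as close to $i_0$ as to $i_1$, and define
$$c_t=\sum_{l\in U}\big([K_t]_{i_0l}-[K_t]_{i_1l}\big).$$
For $t<\Delta/2$, row $i_0$ of $K_t$ is supported in $U$ and row $i_1$ is supported outside $U$. Hence $c_t=b_t$ for these $t$.

Take $f=x^2/2$ and $e(0)=\mathbf 1_U$. In each round, either route $U$ to $i_0$ and its complement to $i_1$, or do the reverse. Record the choice as $H_k=1$ or $H_k=-1$. The vector $g(k)+e(k)$ takes one value on $U$ and one on its complement. By unanimity, the difference $d_k$ of these values obeys
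$$d_0=1,\qquad d_k=-H_k\sum_{t=1}^kc_td_{k-t}.$$
The convergence hypothesis bounds $d_k$ uniformly over all these routings.

Let the $H_k$ be independent with mean $h\in[-1,1]$. Then $\sum_k\mathbb E[d_k]z^k=1/(1+hc(z))$ converges in the unit disc. By Lemma 5(a), $(1-c)/(1+c)=\psi^2$ for a positive function $\psi$ on that disc.

With $p$ as in Lemma 5(b), put
$$\Psi=(1-\mu)\psi^2+1+\mu-2p^2 .$$
This expression would vanish identically if $c$ were $b$. It therefore vanishes at $0$ to order at least $\Delta/2$. Moreover,
$$|\Psi|\le2(1+|\psi|^2)(1+|p|^2)\le2|1+\psi|^2|1+p|^2 .$$
Apply the Schwarz lemma to $\Psi/((1+\psi)^2(1+p)^2)$ at $r=e^{-6/\Delta}$:
$$\Psi(r)\le2e^{-3}(1+\psi(r))^2(1+p(r))^2 .$$

Suppose $p(r)\le\frac12$. Since $\frac92e^{-3}<\frac14$, the right side is less than $\frac14(1+\psi(r))^2$. But the left side is at least $\frac12(1+\psi(r)^2)\ge\frac14(1+\psi(r))^2$, a contradiction. So $p(r)>\frac12$, and Lemma 5(b) gives $\sqrt Q/2\le1+6\tau/\Delta$.

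**Upper bound.** With $\ell=1$, let $K_{t\Delta}=\nu_tJ$ and let all other $K_t$ vanish. All servers push the same point, so the routing is irrelevant. Each residue class of rounds modulo $\Delta$ runs the recursion of Lemma 4, and $\theta<e^{-1/(2\sqrt Q)}$. ∎

Thus, up to a constant, no time-invariant method improves on waiting for a network-wide exchange between successive gradient steps.

### B. Time-Varying Methods in Scenario 1

A time-varying method can let disagreement grow for a while and then erase it by exact averaging. This makes it sensitive to noise. Say that a method has *gain* at most $M$ if $\|v_i(k)\|\le M\varepsilon$ for all routings, whenever $x^\ast=0$ and all errors $e_l(j)$ have norm at most $\varepsilon$.

**Theorem 4.** *Let $Q\ge100$ and $M\ge Q^2$. On every graph, a linear method with gain at most $M$ and time constant $\tau$ under arbitrary routing satisfies*
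$$\tau\ge\sqrt Q\,\max\Big\{\frac13,\ \frac{\Delta}{60\ln M}\Big\}.$$
*Some such method has time constant $2\sqrt Q\,(1+15\Delta/\ln M)$.*

*Proof.* **Lower bound.** In (3), $y_k$ is a polynomial of degree at most $k$. It satisfies $y_k(0)=1$, and $|y_k|\le Ce^{-k/\tau}$ on $[\mu,1]$. By the extremal property of Chebyshev polynomials, its maximum modulus on that interval is at least $((\sqrt Q-1)/(\sqrt Q+1))^k$. Hence $\tau\ge(\sqrt Q-1)/2\ge\sqrt Q/3$. This settles the case $\Delta=1$, so assume $\Delta\ge2$.

*Step 1: routing simulates complex curvature for a short time.* Choose servers $i_0,i_1,i_2$ at pairwise distance at least $\lfloor\Delta/2\rfloor$. Partition $V$ into cells $U_0,U_1,U_2$ according to the nearest of them. Put $m=\lceil\lfloor\Delta/2\rfloor/2\rceil\ge\Delta/5$. Every server outside $U_j$ is at distance at least $m$ from $i_j$.

Let $\mathcal I$ be a block of $m$ consecutive rounds, and let $\mathsf b_{\mathcal I}$ be the corresponding diagonal block of $\mathsf b$. In the maximum row-sum norm, we claim that
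$$\|\mathsf b_{\mathcal I}(I+h\mathsf b_{\mathcal I})^{-1}\|\le M\qquad\text{for all complex }|h|\le\tfrac12. \tag{4}$$

Take $f=|x|^2/2$ on $\mathbb R^2=\mathbb C$, and let $\zeta$ be a primitive cube root of unity. Let the errors vanish outside $\mathcal I$. In round $k\in\mathcal I$, give $U_j$ the error $\zeta^j\epsilon_k$, where $|\epsilon_k|\le1$. Route $U_j$ to $i_{j+s}$, with indices modulo $3$ and a shift $s$ depending on $k$. Put $H_k=\zeta^s$.

By locality, unanimity and induction, $v_{i_j}(k)=\zeta^jx_k$ for $k\in\mathcal I$, where
$$x=-\mathsf b_{\mathcal I}\big(\operatorname{diag}(H)\,x+\epsilon\big).$$
The gain bound gives $|x_k|\le M$. The triangle with vertices $1,\zeta,\zeta^2$ contains the disc $|h|\le\frac12$, so the $H_k$ can be taken independent with mean $h$. Then $\mathbb Ex=-\mathsf b_{\mathcal I}(I+h\mathsf b_{\mathcal I})^{-1}\epsilon$, which proves (4).

*Step 2: growth for complex $h$.* Let $X=\mathsf b(I+\mathsf b)^{-1}$. Giving all servers the same errors, with $f=x^2/2$, shows that $\|X\|\le M$. Equation (3) is equivalent to
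$$\big(I-(1-h)X\big)\,y(h)=(I-X)\mathbf 1 .$$
The diagonal block on $\mathcal I$ of the matrix on the left has inverse $I+(1-h)\mathsf b_{\mathcal I}(I+h\mathsf b_{\mathcal I})^{-1}$. For $|h|\le\frac12$, this inverse has norm at most $2M$ by (4).

Let $Y_j$ be the maximum of $1$ and the values $|y_k(h)|$ in the first $j$ blocks. Forward substitution gives
$$Y_{j+1}\le2M\big(1+M+\tfrac32MY_j\big)\le M^3Y_j .$$
Thus $|y_k(h)|\le M^{3(k/m+1)}$ for $|h|\le\frac12$.

*Step 3: comparison at $h=0$.* Consider $\ln|y_k(\mu-w^2)|$ on the half-disc $|w|\le\frac12$, $\operatorname{Re}w\ge0$. This function is subharmonic and vanishes at $w=\sqrt\mu$. On the straight edge we have $\mu-w^2\in[\mu,1]$, and on the arc we have $|\mu-w^2|\le\frac12$. The harmonic measure of the arc from $\sqrt\mu$ is
$$\varpi=\frac4\pi\arctan(2\sqrt\mu)\le\frac8{\pi\sqrt Q}.$$
The maximum principle gives
$$0\le3\varpi(k/m+1)\ln M+(1-\varpi)(\ln C-k/\tau).$$
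Let $k\to\infty$. Since $(1-\varpi)/\varpi\ge\sqrt Q/4$, we obtain $\tau\ge m\sqrt Q/(12\ln M)$, as required.

**Upper bound.** Now let $m=\lfloor\log_6(M/(4Q))\rfloor$. Since $M/(4Q)\ge\max\{25,M^{1/4}\}$, we have $m\ge(\ln M)/15$. Divide time into epochs of $m$ active rounds followed by $\Delta$ idle rounds. In idle rounds, servers repeat their last estimate and discard the gradients they receive.

Count only active rounds, and apply the weights $\nu_t\le t+1$ of Lemma 4 with $\ell=1$. For rounds of the current epoch, a server uses the gradients it received itself. For earlier epochs, it uses the network averages of the received gradients. This method is local and unanimous.

Suppose the errors in an epoch are at most $\varepsilon$. Let $u_s=D(v)+2\varepsilon$ at position $s=0,\dots,m-1$ of that epoch. Then
$$u_s\le2\varepsilon+\sum_{t=1}^s(t+1)u_{s-t}.$$
As $\sum_{t\ge1}(t+1)6^{-t}<\frac12$, induction gives $u_s\le4\cdot6^s\varepsilon\le6^m\varepsilon$. Hence $\bar v$ follows the recursion of Lemma 4 with errors at most $6^m\varepsilon$.

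Since $1/(1-\theta)\le2\sqrt Q$, the gain is at most $(2\sqrt2\,Q+1)6^m\le M$. If only $e(0)$ is nonzero, the servers agree from the second epoch on. Lemma 4 then gives the time constant $2\sqrt Q\,(m+\Delta)/m$. ∎

### C. Time-Invariant Methods in Scenario 2

Under random routing, what matters is how much noise can be averaged away within distance $t$. Define
$$\omega_t=\min\Big\{\tfrac1n\|\Pi P\|_F^2:\ P\mathbf 1=\mathbf 1,\ \ P_{il}=0\text{ if }\operatorname{dist}(i,l)>t\Big\},$$
and put
$$\Omega=\sum_{t\ge1}t^2\omega_t,\qquad \Lambda=\max\{1,\Omega^{1/4}\}.$$
The sequence $\omega_t$ is nonincreasing, is at most $1$, and vanishes for $t\ge\Delta$.

If every ball of radius $t$ has $n_t$ servers, then $\omega_t=1/n_t-1/n$. Indeed, a column with sum $c$ contributes at least $c^2(1/n_t-1/n)$ to $\|\Pi P\|_F^2$, and the column sums average to one. Uniform averaging over balls attains this bound.

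The key fact is that a fast method must give old gradients large weights, as momentum does.

**Lemma 6.** *Let a time-invariant method have time constant $\tau$, and put $\gamma=Q/(512\pi^2\tau^2)$. Then*
$$1+\sum_{t<m}|b_t|\ge\gamma m^2\qquad\text{for every integer }1\le m\le2\tau .$$

*Proof.* See Appendix F. ∎

**Theorem 5.** *Let $Q\ge(\Delta+1)^2$. On every graph, a time-invariant linear method with time constant $\tau$ under random routing satisfies $\tau\ge\Lambda\sqrt Q/101$. Some such method has time constant $4\Lambda\sqrt Q$.*

*Proof.* Write $r_t=\frac1n\|\Pi K_t\|_F^2$.

**Lower bound.** Take $f=x^2/2$. Lemma 3 holds with equality, with $u(k)=-K_ke(0)$ and $K_0=0$. Unless all $r_t$ vanish, we can choose $e(0)$ so that $\sum_ks_k>0$. This sum is finite by hypothesis, so summing the equality gives $\sum_tr_t\le1$. By the definition of $\omega_t$,
$$\sum_tb_t^2\omega_t\le1. \tag{5}$$

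Lemma 5(b) gives $2\tau\ge\sqrt Q-1\ge\Delta$, and also $\tau\ge\sqrt Q/4$. For $1\le j<\Delta$, Lemma 6 with $m=j+1$ and the Cauchy–Schwarz inequality yield
$$\gamma^2\sum_{t\le j}t^2\le\gamma^2j^3\le2+2\sum_{t\le j}b_t^2 .$$
Multiply by $\omega_j-\omega_{j+1}\ge0$ and sum over $j$. By (5), $\gamma^2\Omega\le4$. Therefore $\tau\ge\Omega^{1/4}\sqrt Q/(32\pi)$, which together with $\tau\ge\sqrt Q/4$ proves the bound.

**Upper bound.** Take $\ell=4\Lambda^2$ and $K_t=\nu_tP_t$, where $P_t$ attains $\omega_t$ and $P_t=J$ for $t\ge\Delta$. Since $\nu_t\le t/(2\Lambda^2)$, we have $\sum_tr_t\le\frac14$, and $r_t=0$ for $t\ge\Delta$. Lemma 3 gives $s_k=O(4^{-k/\Delta}\varepsilon^2)$, where $\varepsilon=\max_l\|e_l(0)\|$. The implied constants here depend only on the graph and $Q$.

Put $y_k=-\sum_{t=1}^k\nu_t\big(\bar g(k-t)+\bar e(k-t)\big)$. Then
$$v(k)-\mathbf 1y_k=-\sum_{t\le\min\{k,\Delta-1\}}\nu_t(P_t-J)\,\Pi\big(g(k-t)+e(k-t)\big).$$
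Because $D(g)\le D(v)$, this has root mean square $O(2^{-k/\Delta}\varepsilon)$. So does $\epsilon_k=\bar g(k)+\bar e(k)-\nabla f(y_k)$. Both $2^{-1/\Delta}$ and $\theta$ are smaller than $e^{-1/(4\Lambda\sqrt Q)}$. Lemma 4 and Minkowski's inequality finish the proof. ∎

## VI. Examples

The table gives the order of the slowdown caused by cross-evaluation, for uncoded workers. For SRDO it is the factor by which the step size must shrink, with lazy simple random walk weights. For the best time-invariant method it is $\tau/\sqrt Q$, with $Q$ in the range of Theorem 3 or 5.

| Network | SRDO, arbitrary: $1+T$ | SRDO, random: $1+\sqrt R$ | Best, arbitrary: $\Delta$ | Best, random: $\Lambda$ |
|---|---|---|---|---|
| Ring | $n^2$ | $n^{1/2}$ | $n$ | $n^{1/2}$ |
| 2-dimensional torus | $n$ | $(\log n)^{1/2}$ | $n^{1/2}$ | $n^{1/8}$ |
| 3-dimensional torus | $n^{2/3}$ | $1$ | $n^{1/3}$ | $(\log n)^{1/4}$ |
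| Torus of fixed dimension $d\ge4$ | $n^{2/d}$ | $1$ | $n^{1/d}$ | $1$ |
| Bounded-degree Cayley expander | $\log n$ | $1$ | $\log n$ | $1$ |

The mixing times are standard [12]. On a $d$-dimensional torus of side $m$, the eigenvalues give $R\asymp m^{2-d}\sum_{j\le m}j^{d-3}$, and the ball sizes give $\Omega\asymp\sum_{t\le m}t^{2-d}$. The last row shows that a constant spectral gap does not permit a constant step size under arbitrary routing.

## VII. Conclusion

Cross-evaluation ties the speed of optimization to the server network even when every replica holds the whole objective. Under arbitrary routing, SRDO pays the mixing time and the best time-invariant method pays the diameter. Under random routing, the cost on tori is bounded above dimension two for SRDO and above dimension three for accelerated methods.

We have not determined the exact constant in Theorem 1, or an almost-sure threshold in Theorem 2. Section V does not cover nonlinear or non-unanimous methods, and Theorem 5 assumes time invariance and a large condition number. Our upper bounds also leave out the delays and sampled partitions of the full algorithm in [1].

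## VIII. Appendix

### A. Proof of Lemma 1

The contribution of $f_\lambda$ to $g_i-g_j$ has the form $\sum_qc_q\nabla f_\lambda(v_q)$, with $\sum_qc_q=0$ and $\|c\|_1\le2\kappa_1$. By (1), its norm is at most $\kappa_1L_\lambda D(v)$. Summing over $\lambda$ proves the first claim. The identity $\sum_wa_wB_{w\lambda}=1$ also gives $\|g_i-\nabla f(\bar v)\|\le\kappa_1LD(v)$.

Thus $\bar v(k+1)=G(\bar v(k))+\epsilon_k$, where $G(x)=x-\alpha\nabla f(x)$ and $\|\epsilon_k\|\le\alpha\kappa_1LD(v(k))$. For $\alpha L<2$, it is classical that $G$ is nonexpansive and that each of its orbits converges to a minimizer. Nonexpansiveness gives the stated bound.

Let $x_m$ be the limit of the orbit of $\bar v(m)$. Then $\limsup_k\|\bar v(k)-x_m\|\le\sum_{k\ge m}\|\epsilon_k\|$, which tends to zero with $m$. So $\bar v(k)$ is Cauchy and its limit is a minimizer. Finally, $D(v(k))\to0$. ∎

### B. Proof of Lemma 2

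In the extremal instance, $g=LPv$, where $P$ ranges over a finite set $\mathcal P$ of matrices with unit row sums. The rows can be chosen independently of one another.

Fix $x$, and let $c$ be the midpoint of its largest and smallest entries. Route the workers with $a_wB_{w\lambda}>0$ to a largest entry and the others to a smallest one. This gives $(Px)_i=c+\kappa_1D(x)/2$. The opposite choice gives $c-\kappa_1D(x)/2$. Hence, modulo constant vectors, every relaxed step has the form $x\mapsto W(I-\alpha LP)x$ with $P$ in the convex hull of $\mathcal P$.

The rest is a standard compactness argument [15]. Work in $\mathbb R^n/\mathbb R\mathbf 1$, suppose all actual trajectories are bounded there, and fix $\theta>1$. Every infinite word in the matrices $W(I-\alpha LP)$, $P\in\mathcal P$, then has a prefix of some length $k\ge1$ whose product has norm at most $\theta^k$. By König's lemma, the shortest such prefixes have bounded length.

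Cutting an arbitrary word into these pieces shows that all products of length $k$ have norm at most $C\theta^k$. By multilinearity, the same holds for the convex hull. Since $\theta>1$ was arbitrary, this contradicts the hypothesis. ∎

### C. Proof of Lemma 3

Condition on the past and on the decoding rows of round $k$. The $g_i(k)$ are independent, with common mean $\frac1n\sum_q\nabla f(v_q(k))$. Let $\xi_i(k)$ be the deviation of $g_i(k)$ from this mean.

Since $\operatorname{Var}(v)=\frac1{2n^2}\sum_{i,j}\|v_i-v_j\|^2$, the contribution of $f_\lambda$ to $\xi_i(k)$ has conditional second moment at most $\kappa_2^2L_\lambda^2\operatorname{Var}(v(k))$. Minkowski's inequality gives $\mathbb E\|\xi_i(k)\|^2\le\kappa_2^2L^2s_k$, with equality in the extremal instance.

The common mean is annihilated by $\Pi K_t$, so
$$\Pi v(k)=\Pi u(k)-\sum_{t=1}^k\Pi K_t\,\xi(k-t).$$
The vectors $\xi_i(j)$ are centered and pairwise uncorrelated. Expanding the square proves the lemma. ∎

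### D. Proof of Lemma 4

The recursion is Nesterov's method started from $x_0=y_0=0$:
$$x_{k+1}=y_k-\frac{\nabla f(y_k)+\epsilon_k}{\ell},\qquad y_{k+1}=x_{k+1}+\sigma(x_{k+1}-x_k).$$
Put $z_k=x_k+(1+\sqrt{\ell Q})(y_k-x_k)$ and
$$\Phi_k=f(x_k)-f(x^\ast)+\tfrac\mu2\|z_k-x^\ast\|^2 .$$
From any state, an error-free step multiplies $\Phi_k$ by at most $\theta^2$ [13, Ch. 4].

The error moves $x_{k+1}$ by $\|\epsilon_k\|/\ell$ and $z_{k+1}$ by $\sqrt{\ell Q}\,\|\epsilon_k\|/\ell$. The function $\sqrt{f-f(x^\ast)}$ is $\sqrt{\ell/2}$-Lipschitz, because $\|\nabla f\|^2\le2\ell(f-f(x^\ast))$. Hence
$$\sqrt{\Phi_{k+1}}\le\theta\sqrt{\Phi_k}+\|\epsilon_k\|/\sqrt\ell .$$
We have $\Phi_0\le\ell\|x^\ast\|^2$. Also $\|y_k-x^\ast\|^2\le2Q\Phi_k$, since $y_k$ lies between $x_k$ and $z_k$. The bound follows, using $\ell\ge1$. ∎

### E. Proof of Lemma 5

(a) Let $S_h=1/(1+hc)$. The ratio in question is the analytic function $F=h_0+(1-h_0)S_1$, and $F(0)=1$. For $s\in[0,1]$ and $h=1-s+sh_0$,
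$$S_1=(1-s+sF)\,S_h .$$
If $F(z)\in(-\infty,0]$, the first factor vanishes at $z$ for some $s$. Then $S_1(z)=0$, so $F(z)=h_0$. Thus $F$ takes at most one value in $(-\infty,0]$, and by the open mapping theorem it takes none. Its principal square root is the required function.

(b) By (3), $1/(1+hb(z))=(1-z)\sum_ky_k(h)z^k$. For $h\in[\mu,1]$, this converges in $|z|<e^{1/\tau}$ and vanishes at $z=1$. Part (a) gives $p$, with $p(0)=1$ and $p(1)^2=\mu$. Harnack's inequality in that disc gives
$$\frac{p(e^{-x})}{p(1)}\le\frac{\tanh\big((1/\tau+x)/2\big)}{\tanh\big(1/(2\tau)\big)} .$$
By concavity of $\tanh$, the right side is at most $1+\tau x$. Letting $x\to\infty$ gives $\sqrt Q\le\coth(1/(2\tau))\le1+2\tau$. ∎

### F. Proof of Lemma 6

The function $\phi=1/p$ is positive on $|z|<e^{1/\tau}$, and $\phi(1)=\sqrt Q$. Let $Z$ be the $m\times m$ lower triangular Toeplitz matrix of its Taylor coefficients. For real $x$,
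$$x^{\mathsf T}Zx=\frac1{2\pi}\int_{-\pi}^{\pi}\operatorname{Re}\phi(e^{\mathrm i\vartheta})\,\Big|\sum_{t=0}^{m-1}x_te^{\mathrm it\vartheta}\Big|^2d\vartheta\ \ge0 .$$
Take $x=\mathbf 1$ and restrict the integral to $|\vartheta|\le1/(2\tau)$. Harnack's inequality in the disc of radius $1/\tau$ about $1$ gives $\operatorname{Re}\phi\ge\sqrt Q/3$ there. The squared sum is at least $m^2\cos^2\frac12\ge\frac34m^2$. In the spectral norm, therefore,
$$\|Z\|\ge\frac{m\sqrt Q}{8\pi\tau}.$$

Next we use the argument of Kallman and Rota [16]. The matrices $e^{-sZ}$, $s\ge0$, are contractions. Taylor's formula then gives $s\|Z\|\le2+\frac12s^2\|Z^2\|$. Taking $s=4/\|Z\|$ yields
$$\|Z^2\|\ge\tfrac14\|Z\|^2\ge2\gamma m^2 .$$

The matrix $Z^2$ is the Toeplitz matrix of $(1+b)/(1+\mu b)$. The Toeplitz matrix of $b$ has norm at most $\Sigma=\sum_{t<m}|b_t|$. If $\Sigma\le Q/2$, a Neumann series gives $\|Z^2\|\le2(1+\Sigma)$, and the claim follows. Otherwise $\Sigma>Q/2\ge\gamma m^2$, because $m\le2\tau$. ∎
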